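\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An Integer Converse for Stable Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder is $(D,D')$-stable if changing at most $D$ source symbols changes at most $D'$ code bits. For every i.i.d.\ source on a finite alphabet, we prove that stable codes with vanishing error satisfy $D'\ge\min\{\lceil\lambda\rceil D,\,cn\}$ at large blocklengths $n$, where $\lambda,c>0$ are explicit functions of the source and the rate. For a biased binary source, every rate below one therefore forces $D'\ge 2D$ whenever $D\le cn/2$. The earlier bounds of Wen and Gohari give only $D'\ge(1+o(1))D$ as $D/n\to0$. For biased binary sources and $D$ up to a small constant times $n$, the new bound is attained exactly on explicit intervals of rates. For the same sources, when $D'<D$ are small constant fractions of $n$, the optimal rate is $2^{\Theta(n/D')}$.
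\end{abstract}

\section{Introduction}

Learned compressors tend to respond mildly to small perturbations of their input. The codes of classical information theory have no such property, so it is natural to ask what it costs. Wen and Gohari \cite{WG} posed this question for lossless coding. With the Hamming metric $d_H$ on both sides, an encoder $f:\mathcal X^n\to\{0,1\}^m$ is \emph{$(D,D')$-stable} if
\begin{equation}\label{eq:stable}
d_H(x^n,\tilde x^n)\le D\ \implies\ d_H\big(f(x^n),f(\tilde x^n)\big)\le D'
\qquad\text{for all }x^n,\tilde x^n\in\mathcal X^n.
\end{equation}
For binary sources they obtained converse bounds by comparing the degrees and clique numbers of two graphs. To our knowledge these are the best bounds available for this problem. When $D$ is small relative to $n$, they reduce to roughly $D'\ge D$ at every rate. They thus leave open whether a compressor can be almost as stable as the identity map. We show that it cannot.

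Several related notions have been studied. The case $D=1$ is the \emph{smooth compression} of Montanari and Mossel \cite{MM}, who constructed such codes from sparse graphs. Condition \eqref{eq:stable} appears for channel codes under the name \emph{update efficiency} \cite{MCW}, and Polyanskiy \cite{Pol} studies maps that keep distant points apart. The closest rigidity result we know is due to Fang, G\"o\"os, Harms and Hatami \cite{FGHH}: if encodings of unbounded length send the distances $2,4,6$ to three prescribed constants, these constants form an arithmetic progression. Their hypothesis is an equality at constant distances. Ours is an inequality at a single scale, which may be linear in $n$.

\smallskip
\noindent\textbf{Contributions.}
The Poincar\'e inequality shows that a stable map stretches the mean distance between independent source sequences by at most about $D'/D$. Our main step is that $D'/D$ can be replaced by its \emph{integer part}, up to an error $O((D'/n)^{1/7})$, when $D'/n$ is small (Proposition~\ref{prop:poincare}). This has three consequences.
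\begin{itemize}
\item We obtain a converse for every finite alphabet and all sequences $(D_n,D_n')$ (Theorem~\ref{thm:main}). For biased binary sources it is strictly stronger than both linear-regime bounds of \cite{WG} at every rate $R\ne1$, once $D_n/n$ is small.
\item For biased binary sources, small $D_n/n$ and rates in explicit intervals, we determine the least feasible $D_n'$ exactly (Theorem~\ref{thm:exact}).
\item For the same sources, we find the order of the logarithm of the optimal rate when $D_n'<D_n$ are small constant fractions of $n$ (Theorem~\ref{thm:contract}).
\end{itemize}
We do not determine the whole achievable region. When $D_n/n$ is large, the clique bound of \cite{WG} can be stronger than ours.

Some of our tools are standard. Averaging a Lipschitz condition to study individual output bits goes back to \cite{Austin,BCS}. Lemma~\ref{lem:fkn} is an explicit form of the Friedgut--Kalai--Naor theorem \cite{FKN}, and random restrictions are a common device in this area \cite{OD}. The matching encoders are syndrome maps of low-density parity-check codes \cite{Gallager,CSV}, including cycle codes of graphs \cite{DZ}. The new ingredients are the pruning argument of Lemma~\ref{lem:prune} and the differential inequality derived from it.

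\smallskip
\noindent\textbf{Organization.}
Definitions are collected in Section~\ref{sec:prelim}, and the results are stated in Section~\ref{sec:bounds}. They are proved in Section~\ref{sec:proofs}, with three auxiliary proofs deferred to the appendix. Section~\ref{sec:num} gives numerical examples, and Section~\ref{sec:future} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

The source $X^n$ is i.i.d.\ with law $P_X$ on a finite alphabet $\mathcal X$, and $H(X)>0$. Fix integer sequences $D_n\ge1$ and $D_n'\ge0$. Following \cite{WG}, a rate $R$ is \emph{$(D_n,D_n')$-achievable} if there are $(D_n,D_n')$-stable encoders $f_n:\mathcal X^n\to\{0,1\}^{\lfloor nR\rfloor}$ and decoders $g_n$ with $\Pr[g_n(f_n(X^n))\ne X^n]\to0$. This requires $R\ge H(X)$, which we assume throughout.

In the \emph{linear regime}, $D_n/n\to d_1>0$ and $D_n'/n\to d_2>0$. We write $R^*(d_1,d_2)$ for the infimum of the $(\lceil nd_1\rceil,\lfloor nd_2\rfloor)$-achievable rates. The \emph{binary source} has $\mathcal X=\{0,1\}$ and $p\triangleq P_X(1)\in(0,\frac12)$.

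\subsection{Notations}

Logarithms $\log$ are binary, $\ln$ is natural, and $h_2$ is the binary entropy. Let
\[
\sigma\triangleq1-\sum_xP_X(x)^2,
\]
so that $\sigma=2p(1-p)$ for the binary source. Define $\varphi$ on $[0,\frac14]$ by $\varphi(x(1-x))=h_2(x)$. For $0<x<\frac12$,
\begin{equation}\label{eq:phi}
\varphi'(x(1-x))=\frac1{1-2x}\log\frac{1-x}{x}=\frac2{\ln2}\sum_{j\ge0}\frac{(1-2x)^{2j}}{2j+1}.
\end{equation}
Hence $\varphi$ is strictly increasing and strictly concave, with $\varphi(0)=0$.

For $F:\{\pm1\}^k\to\{\pm1\}$, let $\hat F(S)$ be its Fourier coefficients under the uniform measure, and put
\[
W_1(F)\triangleq\sum_i\hat F(i)^2,\qquad
W_+(F)\triangleq\sum_{|S|\ge2}\hat F(S)^2,\qquad
\beta(F)\triangleq\max_i|\hat F(i)|,
\]
with $\beta(F)=0$ if $k=0$. Then $\Var F=W_1(F)+W_+(F)$. Finally, $(x)_+\triangleq\max\{x,0\}$.

\section{Converse bounds}\label{sec:bounds}

Given $R\ge H(X)$, let $q\in(0,\frac12]$ solve $R\,h_2(q)=H(X)$, and define
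\begin{equation}\label{eq:lambda}
\lambda=\lambda(R)\triangleq\frac{2Rq(1-q)}{\sigma},\qquad
c=c(R)\triangleq\sigma\Big(\frac{\lambda+1-\lceil\lambda\rceil}{2}\Big)^7>0.
\end{equation}
With $v=q(1-q)$ we have $\lambda=\frac{2H(X)}{\sigma}\frac{v}{\varphi(v)}$, so $\lambda$ is strictly decreasing in $R$. For the binary source, $\lambda(1)=1$.

\begin{theorem}[Integer bound]\label{thm:main}
If $R$ is $(D_n,D_n')$-achievable, then for all sufficiently large $n$,
\begin{equation}\label{eq:main}
D_n'\ \ge\ \min\big\{\lceil\lambda\rceil D_n,\ cn\big\}.
\end{equation}
In the linear regime with $d_1\le\sigma$, we also have
\begin{equation}\label{eq:mainlinear}
\lambda\ \le\ \min\Big\{\frac{d_2}{d_1},\ \Big\lfloor\frac{d_2}{d_1}\Big\rfloor+2\Big(\frac{d_2}{\sigma}\Big)^{1/7}\Big\}.
\end{equation}
\end{theorem}

Some term linear in $n$ is needed in \eqref{eq:main}, because every encoder is stable with $D_n'=\lfloor nR\rfloor$.

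\begin{remark}[Comparison with earlier bounds]
For the binary source with $d_1\le\sigma$ and $d_2<R/2$, the degree and clique bounds \cite[Theorems 1 and 2]{WG} read
\[
p\,h_2\Big(\frac{d_1}{2p}\Big)+(1-p)\,h_2\Big(\frac{d_1}{2(1-p)}\Big)\le R\,h_2\Big(\frac{d_2}R\Big),
\qquad
h_2\Big(\frac{d_1}2\Big)\le R\,h_2\Big(\frac{d_2}{2R}\Big).
\]
Fix $R$ and $\epsilon>0$, and let $d_1$ be small. Since $h_2(x)\sim x\log(1/x)$ as $x\to0$, both bounds admit $d_2=(1+\epsilon)d_1$. For $R<1$, Theorem~\ref{thm:main} requires $d_2\ge2d_1$. For $R>1$, both bounds hold strictly at $d_2=d_1$ and so admit some $d_2<d_1$, which Theorem~\ref{thm:main} excludes. For constant $D,D'$ and $R<1$, the conclusion $D'\ge D$ of \cite[Proposition 1]{WG} improves to $D'\ge\lceil\lambda\rceil D\ge2D$.
\end{remark}

We next describe rates at which \eqref{eq:main} cannot be improved by a single bit. For the binary source, put $B\triangleq2\sqrt{p(1-p)}<1$ and
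\[
R_2\triangleq\min_{r\in\{1,2,\dots\}}\frac{r-1+2B^r}{r},\qquad
R_L\triangleq2L\,e^{2/L-1}\,p^{1-1/L}\quad(L\ge3).
\]
Define the intervals $\mathcal I_1\triangleq[1,\infty)$ and
\[
\mathcal I_L\triangleq\{R\ge h_2(p):\ R>R_L,\ \lambda(R)>L-1\}\qquad(L\ge2).
\]

\begin{theorem}[Exact trade-off at small distances]\label{thm:exact}
Consider the binary source. Let $R\in\mathcal I_L$, and suppose that $LD_n\le c(R)\,n$ for all large $n$. Then $R$ is $(D_n,D_n')$-achievable if and only if
\[
D_n'\ge LD_n\quad\text{for all sufficiently large }n.
\]
For every $p$, the interval $\mathcal I_2=(R_2,1)$ is nonempty. If $0<\gamma<1$ and $\frac1{1-\gamma}$ is not an integer, then $p^\gamma\in\mathcal I_L$ with $L=\lceil\frac1{1-\gamma}\rceil$ for all sufficiently small $p$.
\end{theorem}

Our last result concerns encoders that contract distances. Let
\[
\kappa\triangleq\frac{p(1-p)}{1-2p}\log\frac{1-p}p.
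\]
By \eqref{eq:phi}, $\kappa=v\varphi'(v)$ at $v=p(1-p)$. Strict concavity therefore gives $\kappa<h_2(p)$.

\begin{theorem}[Contraction bound in the linear regime]\label{thm:contract}
Consider the binary source, with $d_2<d_1\le\sigma$ and $d_2<\sigma/18$. Every achievable rate satisfies
\begin{equation}\label{eq:contract}
h_2(p)-\kappa\frac{d_2}{d_1}-2d_2^{1/7}\ \le\ \frac{d_2}2\log\frac{2eR}{d_2}.
\end{equation}
Moreover, with an absolute implied constant,
\begin{equation}\label{eq:Rstar}
2h_2(p)-2\kappa\frac{d_2}{d_1}-O\big(d_2^{1/7}\big)\ \le\ d_2\log R^*(d_1,d_2)\ \le\ 2h_2(p).
\end{equation}
\end{theorem}

For fixed $p$ and $d_2\to0$, this gives $\log R^*=\Theta(1/d_2)$ uniformly in $d_1\in(d_2,\sigma]$. If also $d_2/d_1\to0$, then $\log R^*\sim2h_2(p)/d_2$. The identity map gives $R^*(d_1,d_1)\le1$, so for small $d_1$ the optimal rate jumps at $d_2=d_1$. By comparison, at $d_2=d_1/2$ both bounds of \cite{WG} are satisfied by a rate of order $1/d_1$.

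\section{Proofs}\label{sec:proofs}

\subsection{Reduction to mean distances}

For $t\in[0,1]$, let $X^n_t$ be obtained from $X^n$ by redrawing each symbol from $P_X$ independently with probability $t$. Then $d_H(X^n,X_t^n)$ is binomial with mean $t\sigma n$. For a map $f:\mathcal X^n\to\{0,1\}^m$, define the polynomial
\[
\Phi(t)\triangleq\frac1{\sigma n}\,\E\,d_H\big(f(X^n),f(X_t^n)\big).
\]
Redrawing multiplies the Efron--Stein component indexed by $S$ by $(1-t)^{|S|}$ \cite[Chapter 8]{OD}. Hence each output bit $f_a$ satisfies $\operatorname{Cov}(f_a(X^n),f_a(X_t^n))\le(1-t)\Var f_a$. Summing over $a$ gives the Poincar\'e inequality
\begin{equation}\label{eq:gap}
\Phi(t)\ge t\,\Phi(1).
\end{equation}
We write $\Phi_n$ when $f=f_n$. In the linear regime, stability and the law of large numbers give
\begin{equation}\label{eq:lln}
\sigma\Phi_n(t)\le d_2+o(1)\qquad\text{for fixed }t\text{ with }t\sigma<d_1.
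\end{equation}

\begin{lemma}[Codewords are far apart on average]\label{lem:entropy}
Every sequence of codes of rate $R$ with vanishing error satisfies $\liminf_n\Phi_n(1)\ge\lambda(R)$.
\end{lemma}

\begin{proof}
Let $q_a$ be the probability that bit $a$ of $f_n(X^n)$ equals $1$. Put
\[
V_n\triangleq\frac1n\sum_aq_a(1-q_a)=\frac\sigma2\,\Phi_n(1).
\]
By Fano's inequality and the concavity of $\varphi$,
\begin{equation}\label{eq:fano}
H(X)-o(1)\le\frac1nH(f_n(X^n))\le\frac1n\sum_ah_2(q_a)\le R\,\varphi(V_n/R).
\end{equation}
Since $H(X)=R\,\varphi(q(1-q))$, it follows that $V_n\ge Rq(1-q)-o(1)$.
\end{proof}

\subsection{Stable maps on the uniform cube}

A \emph{dictator} is a function of the form $\pm y_i$. The first lemma below says that variance comes either from closeness to a dictator or from nonlinear Fourier weight. The second says that a function close to a dictator is at least as sensitive as the dictator, with no error term. Both are proved in the appendix. Throughout, $Y$ is uniform on $\{\pm1\}^k$.

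\begin{lemma}[Explicit Friedgut--Kalai--Naor inequality]\label{lem:fkn}
Every $F:\{\pm1\}^k\to\{\pm1\}$ satisfies
\[
\Var F\le(5\beta(F)-4)_++7W_+(F).
\]
\end{lemma}

\begin{lemma}[Sensitivity near a dictator]\label{lem:dict}
Let $\beta(F)\ge\frac45$ and $1\le D\le k/12$. Let $Y^J$ be obtained from $Y$ by flipping an independent, uniformly random set $J$ of exactly $D$ coordinates. Then $\Pr[F(Y)\ne F(Y^J)]\ge D/k$.
\end{lemma}

Let $\ell=\lfloor D'/D\rfloor$. If every coordinate had $\ell+1$ output bits close to it, Lemma~\ref{lem:dict} would contradict stability. In general only some coordinates have this many, so we fix the others at random. Doing so can spoil some output bits and force further coordinates to be fixed. A maximal inequality controls this cascade.

\begin{lemma}[Pruning]\label{lem:prune}
Let $(F_1,\dots,F_m):\{\pm1\}^k\to\{\pm1\}^m$ be $(D,D')$-stable, and let $\ell=\lfloor D'/D\rfloor$. Then
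\[
\sum_{a=1}^m(5\beta(F_a)-4)_+\le\ell k+15D'.
\]
\end{lemma}

\begin{proof}
Initially, call $a$ \emph{live} if $\beta(F_a)\ge\frac45$. For each such $a$, choose a coordinate $i(a)$ attaining $\beta(F_a)$, and call it the \emph{owner} of $a$. Negating outputs preserves stability, so we may assume $\hat F_a(i(a))=\beta(F_a)$. We reveal coordinates of $Y$ one at a time and track
\[
M_a\triangleq\E\big[1-Y_{i(a)}F_a(Y)\,\big|\,\text{revealed coordinates}\big].
\]
As long as some unrevealed coordinate owns at most $\ell$ live outputs, take the first such coordinate and do the following.
\begin{enumerate}
\item \emph{Retire} the live outputs that it owns.
\item Reveal its value.
\item \emph{Discard} every remaining live output $a$ with $M_a>\frac15$.
\end{enumerate}
Retired and discarded outputs are no longer live. Each choice depends only on values already revealed, so the unrevealed coordinates remain uniform.

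Each $M_a$ is a nonnegative martingale starting from $1-\beta(F_a)$. By Doob's maximal inequality, an initially live output $a$ is discarded with probability at most $5(1-\beta(F_a))$. At most $\ell k$ outputs are retired. If $N$ outputs are live at the end, it follows that
\[
\sum_a(5\beta(F_a)-4)_+\le\ell k+\E N.
\]

It remains to show that $N\le15D'$ always. Consider the final subcube, of dimension $k'$. Each of its coordinates owns at least $\ell+1$ live outputs. Each live output has an unrevealed owner, and its restriction to the subcube has Fourier coefficient at least $\frac45$ there. If $k'\ge12D$, then stability and Lemma~\ref{lem:dict} give
\[
D'\ge N\,\frac D{k'}\ge(\ell+1)D,
\]
contrary to the definition of $\ell$. Hence $k'<12D$.

By the triangle inequality, antipodal points of this subcube have images at distance at most $12D'$. For a live output restricted to the subcube, the odd part $\frac12(F_a(y)-F_a(-y))$ takes values in $\{0,\pm1\}$ and has a Fourier coefficient at least $\frac45$. So that output differs on a uniformly random antipodal pair with probability at least $\frac45$. Thus $\frac45N\le12D'$.
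\end{proof}

\subsection{An integer converse bound}

\begin{proposition}[Integer Poincar\'e inequality]\label{prop:poincare}
Let $f:\mathcal X^n\to\{0,1\}^m$ be $(D,D')$-stable, where $m$ is arbitrary and $18D'\le\sigma n$. Then
\[
\Phi(1)\le\Big\lfloor\frac{D'}D\Big\rfloor+1.9\Big(\frac{D'}{\sigma n}\Big)^{1/7}.
\]
\end{proposition}

\begin{proof}
If $D'=0$, then $f$ is constant. Otherwise put $\ell=\lfloor D'/D\rfloor$ and $\epsilon=D'/(\sigma n)\in(0,\frac1{18}]$.

Fix $0<t\le\frac12$. Let $C$ be the set of sequences that agree, at each position, with $X^n$ or with $X^n_{2t}$. It is isometric to $\{\pm1\}^k$, where $k=d_H(X^n,X^n_{2t})$ has mean $2t\sigma n$. Let $(F_a)$ be the restriction of $f$ to $C$, written with values $\pm1$. This restriction is $(D,D')$-stable.

At each position, the two sequences take distinct values $(x,x')$ with probability $2tP_X(x)P_X(x')$. This is symmetric in $x$ and $x'$, so $X^n$ is uniform on $C$ given $C$. Now move from $X^n$ by flipping each of the $k$ coordinates of $C$ independently with probability $\delta$. Distinct values $(x,x')$ then occur with probability $2t\delta P_X(x)P_X(x')$, independently across positions. The resulting pair therefore has the law of $(X^n,X^n_{2t\delta})$, and
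\[
\sigma n\,\Phi(2t\delta)=\frac12\,\E\sum_a\sum_S\big(1-(1-2\delta)^{|S|}\big)\hat F_a(S)^2\qquad(0\le\delta\le1).
\]
Taking the value and the derivative at $\delta=\frac12$ gives
\[
2\sigma n\,\Phi(t)=\E\sum_a\Var F_a,\qquad
2\sigma n\,t\,\Phi'(t)=\E\sum_aW_1(F_a).
\]
By Lemmas~\ref{lem:fkn} and~\ref{lem:prune},
\[
\sum_a\Var F_a\le\ell k+15D'+7\sum_aW_+(F_a).
\]
Taking expectations and dividing by $2\sigma n$, we obtain
\begin{equation}\label{eq:ode}
\Phi(t)\le\ell t+\tfrac{15}2\epsilon+7\big(\Phi(t)-t\Phi'(t)\big).
\end{equation}
Let $G(t)\triangleq\Phi(t)-\ell t+\frac54\epsilon$. Then \eqref{eq:ode} says $7tG'(t)\le6G(t)$. Hence $t^{-6/7}G(t)$ is nonincreasing on $(0,\frac12]$.

By the triangle inequality, sequences at distance $j$ have images at distance at most $\lceil j/D\rceil D'\le(\ell+1)j+D'$. So $\Phi(t)\le(\ell+1)t+\epsilon$. At $t_0=9\epsilon\le\frac12$, this gives $G(t_0)\le\frac54t_0$. Using \eqref{eq:gap}, we conclude that
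\[
\Phi(1)\le2\Phi(\tfrac12)\le\ell+2G(\tfrac12)\le\ell+\tfrac54(2t_0)^{1/7}=\ell+\tfrac54(18\epsilon)^{1/7}.
\]
Finally, $18^{1/7}<1.52$ and $\frac54\cdot1.52=1.9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=\lceil\lambda\rceil$. Suppose that $D_n'<LD_n$ and $D_n'<cn$ for infinitely many $n$. Since $c\le\sigma/128$, Proposition~\ref{prop:poincare} applies to these $n$ and gives
\[
\Phi_n(1)\le L-1+1.9\,(c/\sigma)^{1/7}=L-1+0.95\,(\lambda-L+1).
\]
The right side is a constant smaller than $\lambda$, which contradicts Lemma~\ref{lem:entropy}. This proves \eqref{eq:main}.

In the linear regime with $d_1\le\sigma$, Lemma~\ref{lem:entropy}, \eqref{eq:gap} and \eqref{eq:lln} give $t\sigma\lambda\le d_2$ whenever $t\sigma<d_1$. Hence $\lambda\le d_2/d_1$. If $d_2\ge\sigma/128$, this implies the second bound in \eqref{eq:mainlinear}. Otherwise that bound follows from Lemma~\ref{lem:entropy} and Proposition~\ref{prop:poincare}, since $\lfloor D_n'/D_n\rfloor\le\lfloor d_2/d_1\rfloor$ for large $n$.
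\end{proof}

\subsection{Matching codes}

\begin{proposition}[Sparse linear encoders]\label{prop:ldpc}
Consider the binary source, and let $L\ge2$ and $R>R_L$. For all large $n$ there is a matrix over $\mathbb F_2$ with $n$ columns, at most $nR$ rows and at most $L$ ones per column, such that $X^n$ can be recovered from its syndrome with probability $1-o(1)$.
\end{proposition}

This is a union--Bhattacharyya estimate in the style of Gallager \cite{Gallager}. A proof is given in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $R\in\mathcal I_L$ we have $\lceil\lambda\rceil\ge L$, so necessity follows from \eqref{eq:main}.

For sufficiency, use the identity map if $L=1$ and Proposition~\ref{prop:ldpc} if $L\ge2$, padding the codeword with zeros. Changing one source bit changes at most $L$ code bits, so the encoder is $(D_n,LD_n)$-stable. For the finitely many remaining $n$, use a constant encoder.

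Proposition~\ref{prop:ldpc} implies $R_2\ge h_2(p)$, and $\lambda(R)>1$ exactly when $R<1$. Thus $\mathcal I_2=(R_2,1)$. This interval is nonempty because $2B^r<1$ for large $r$.

Finally, let $R=p^\gamma$ with $p\to0$, and let $L=\lceil\frac1{1-\gamma}\rceil$. Then $h_2(q)=p^{1-\gamma+o(1)}$, so $q=p^{1-\gamma+o(1)}$ and
\[
\lambda=\frac{q(1-q)/h_2(q)}{p(1-p)/h_2(p)}\sim\frac{\log(1/p)}{\log(1/q)}\to\frac1{1-\gamma}>L-1.
\]
Also $R_L=O(p^{1-1/L})$, where we take $r=1$ if $L=2$. Since $\gamma<1-1/L$, we have $R>R_L$ for small $p$.
\end{proof}

\subsection{A contraction converse bound}

We use hypercontractivity for the biased cube \cite{DSC}. The two-point space has logarithmic Sobolev constant
\[
\alpha=\frac{1-2p}{\ln((1-p)/p)}.
\]
Consequently, the operator $T_u$ that redraws each bit with probability $1-e^{-u}$ satisfies $\|T_u\psi\|_2\le\|\psi\|_{1+e^{-4\alpha u}}$ for every real function $\psi$ on $\{0,1\}^n$. Apply this to the indicator of a set $A$, with $1-e^{-2u}=t<1$. Since $2u\ge t$, we get the standard small-set bound
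\begin{equation}\label{eq:sse}
\Pr[X^n\in A,\ X_t^n\in A]=\|T_u\mathbf 1_A\|_2^2\le\Pr[X^n\in A]^{1+\tanh(\alpha t)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
Fix $0<t<d_1/\sigma$ and put $\tau=\tanh(\alpha t)$, so that $1/\tau\le1+1/(\alpha t)$. After complementing output bits, we may assume $q_a\le\frac12$ for all $a$. Bits with $q_a=0$ can be ignored. Let $y_a\le q_a$ be the probability that bit $a$ equals $1$ at $X^n$ and $0$ at $X_t^n$. By \eqref{eq:lln},
\[
\frac1n\sum_ay_a=\frac\sigma2\Phi_n(t)\le\frac{d_2}2+o(1).
\]
Write $b_a=\ln(1/q_a)$. By \eqref{eq:sse},
\[
y_a\ge q_a(1-e^{-\tau b_a})\ge q_a\frac{\tau b_a}{1+\tau b_a},
\]
and hence $q_ab_a\le y_a(b_a+1/\tau)$. Since $b_a\le\ln(1/y_a)$,
\[
h_2(q_a)\ln2\le q_a+q_ab_a\le q_a+y_a\ln\frac e{y_a}+\frac{y_a}{\alpha t}.
\]
Sum over $a$, and use \eqref{eq:fano} and Jensen's inequality. The function $y\ln(eR/y)$ increases on $(0,R]$, and $d_2/2<h_2(p)\le R$. Therefore
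\[
h_2(p)\ln2\le\frac1n\sum_aq_a+\frac{d_2}2\ln\frac{2eR}{d_2}+\frac{d_2}{2\alpha t}+o(1).
\]
For large $n$ we have $\lfloor D_n'/D_n\rfloor=0$ and $18D_n'\le\sigma n$. Proposition~\ref{prop:poincare} and $\sigma\le\frac12$ then give
\[
\frac1n\sum_aq_a\le\sigma\Phi_n(1)\le1.9\,\sigma^{6/7}d_2^{1/7}+o(1)\le(2\ln2)\,d_2^{1/7}+o(1).
\]
Let $n\to\infty$ and then $t\uparrow d_1/\sigma$. Since $\sigma/(2\alpha)=\kappa\ln2$, we obtain \eqref{eq:contract}. The lower bound in \eqref{eq:Rstar} follows by rearranging.

For the upper bound, take $R=2^{2h_2(p)/d_2}$. The number of words of length $\lfloor nR\rfloor$ and weight $\lfloor D_n'/2\rfloor$ is exponential in $n$, with exponent at least $\frac{d_2}2\log\frac{2R}{d_2}>h_2(p)$. Map the typical sequences injectively to such words, and all other sequences to the zero word. The error probability vanishes, and any two codewords are within distance $D_n'$.
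\end{proof}

\section{Numerical evaluations}\label{sec:num}

The table lists subintervals of $\mathcal I_L$. At these rates, the least feasible $D_n'$ is exactly $LD_n$ when $n$ is large and $LD_n\le cn$. A dash means that no claim is made.

\begin{center}
\begin{tabular}{c|ccc}
$p$ & $L=2$ & $L=3$ & $L=4$\\ \hline
$0.2$ & $[0.917,\,1)$ & -- & --\\
$0.1$ & $[0.811,\,1)$ & -- & --\\
$0.01$ & $[0.398,\,1)$ & -- & --\\
$10^{-4}$ & $[0.04,\,1)$ & $[0.0093,\,0.0113]$ & --\\
$10^{-8}$ & $[4\cdot10^{-4},\,1)$ & $[2\cdot10^{-5},\,1.2\cdot10^{-4}]$ & $[4.9\cdot10^{-6},\,6.9\cdot10^{-6}]$
\end{tabular}
\end{center}

The constant $c$ is small and has not been optimized. For $p=10^{-4}$ and $R=0.04$, we have $\lambda\approx1.55$ and $c\approx2.5\cdot10^{-8}$. At $d_1=10^{-8}$, the degree and clique bounds of \cite{WG} require $d_2/d_1$ to be at least about $0.95$ and $1.20$, respectively. The exact answer is $2$.

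By the triangle inequality, the clique bound can also be applied to $(jd_1,jd_2)$ for an integer $j$ with $jd_1$ close to $2p$. As $d_1\to0$, this gives $d_2/d_1\ge Rq/p-o(1)$. In the example, $Rq/p\approx1.56$, which is still short of $2$. At rates close to the entropy, however, $Rq/p$ can exceed $\lceil\lambda\rceil$.

\section{Future work}\label{sec:future}

The rates between consecutive intervals $\mathcal I_L$, and those near the entropy, remain open. We do not know whether the optimal ratio $d_2/d_1$ tends to an integer at every rate as $d_1\to0$. A larger exponent than $1/7$ in Proposition~\ref{prop:poincare} would widen the range of Theorem~\ref{thm:exact}. It is also open whether the term $2\kappa d_2/d_1$ can be removed from \eqref{eq:Rstar}.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:fkn}}

Assume $k\ge1$, and let coordinate $i$ attain $\beta=\beta(F)$. The discrete derivative of $F$ in direction $i$ takes values in $\{0,\pm1\}$ and has mean $\pm\beta$. Its second moment is therefore at least $\beta$, and its variance is at most $W_+$. Hence $W_+\ge\beta(1-\beta)$.

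If $\beta\ge\frac45$, then $7W_+\ge5(1-\beta)$. If $\frac15\le\beta\le\frac45$, then $7W_+\ge\frac{28}{25}$. In both cases the claimed upper bound is at least $1\ge\Var F$.

Now let $\beta<\frac15$. We claim that $W_1\le\frac56$. Suppose not, and put
\[
b_j=\frac{\hat F(j)}{\sqrt{W_1}},\qquad Z=\sum_jb_jY_j,\qquad z=\E|Z|\le1,\qquad \nu=\sum_jb_j^4.
\]
Then $b_j^2\le\frac14$ for all $j$, so $\nu\le\frac14$. The even moments of $Z$ are
\[
\E Z^2=1,\qquad \E Z^4=3-2\nu,\qquad \E Z^6=15-30\nu+16\sum_jb_j^6\le15-26\nu.
\]
By Cauchy--Schwarz and $(|Z|+z)^2\le2(Z^2+1)$,
\begin{align*}
4(1-\nu)^2&=\big(\E[(Z^2-z^2)(Z^2-1)]\big)^2\\
&\le\E(|Z|-z)^2\cdot2\,\E[(Z^2+1)(Z^2-1)^2]\\
&=2(1-z^2)(\E Z^6-\E Z^4)\\
&\le24(1-z^2)(1-\nu)^2.
\end{align*}
Thus $z^2\le\frac56$. But $\sqrt{W_1}=\E[FZ]\le z$, a contradiction.

The even and odd parts of $F$ take values in $\{0,\pm1\}$, and exactly one of them is nonzero at each point. The even part has mean $\E F$, so the odd part has squared norm at most $1-|\E F|$. Hence $W_1\le1-|\E F|$, and
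\[
\Var F\ge1-(1-W_1)^2=W_1(2-W_1)\ge\tfrac76W_1.
\]
It follows that $\Var F\le7W_+$.\qed

\subsection*{Proof of Lemma~\ref{lem:dict}}

Put $\delta=D/k\le\frac1{12}$. Negating $F$ if necessary, choose $i$ with $\hat F(i)=1-2\eta\ge\frac45$. Then $\eta=\Pr[F(Y)\ne Y_i]\le\frac1{10}$.

Given $i\in J$, the value of $F$ changes whenever $F$ agrees with coordinate $i$ at both $Y$ and $Y^J$. This has probability at least $1-2\eta$.

Now condition on $i\notin J$ and on the value of $Y_i$. Let $\chi$ be the indicator of $\{F(Y)\ne Y_i\}$, viewed as a function of the other $k-1$ coordinates. Its mean $\mu$ is at most $2\eta\le\frac15$, and $\mu$ averages to $\eta$ over $Y_i$. The value of $F$ changes exactly when $\chi$ does, which has probability
\begin{equation}\label{eq:odd}
4\sum_S\hat\chi(S)^2\,\Pr\big[|S\cap J|\text{ is odd}\big].
\end{equation}
Let $S$ be neither empty nor the set of all $k-1$ coordinates. Among these coordinates, pick one inside $S$ and one outside. When $J$ contains exactly one of the two, exchanging them changes the parity of $|S\cap J|$. Therefore
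\[
\Pr\big[|S\cap J|\text{ is odd}\big]\ge\frac{D(k-1-D)}{(k-1)(k-2)}\ge\delta(1-\delta),
\]
where the last step uses $k\ge2D$. Each of the two excluded sets has $\hat\chi(S)^2\le\mu^2$, so the others carry weight at least $\mu-2\mu^2\ge\frac35\mu$. Hence \eqref{eq:odd} is at least $\frac{12}5\delta(1-\delta)\mu$.

Combining the two cases,
\[
\Pr[F(Y)\ne F(Y^J)]\ge\delta(1-2\eta)+\tfrac{12}5\delta(1-\delta)^2\eta\ge\delta,
\]
because $\frac{12}5(\frac{11}{12})^2=\frac{121}{60}>2$.\qed

\subsection*{Proof of Proposition~\ref{prop:ldpc}}

Let $A_j$ denote the number of kernel vectors of weight $j$. We first find constants $R'<R$, $p'>p$ and $0<\theta<1$ with the following property. For large $n$, there is a random matrix with at most $nR'$ rows and $n$ columns of weight at most $L$ such that
\begin{equation}\label{eq:enum}
B^j\,\E A_j\le2\theta^j\qquad(1\le j\le2p'n).
\end{equation}

Take an $M\times N$ matrix with independent columns, each the sum of $L$ independent uniformly random unit vectors. A given set of $j$ columns can sum to zero only if its $jL$ unit vectors can be matched in equal pairs. This is impossible for odd $jL$. For even $jL$, it has probability at most $(jL-1)!!\,M^{-jL/2}\le2(jL/(eM))^{jL/2}$. Hence
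\begin{equation}\label{eq:base}
\E A_j\le2\Big[\frac{eN}j\Big(\frac{jL}{eM}\Big)^{L/2}\Big]^j.
\end{equation}

\emph{The case $L\ge3$.} Take $N=n$ and $M=\lfloor nR'\rfloor$, with $R_L<R'<R$. The bracket in \eqref{eq:base} increases with $j$. At $j=2pn$, its product with $B\le2\sqrt p$ is at most $(R_L/R')^{L/2}+o(1)$. So \eqref{eq:enum} holds for $p'$ close enough to $p$.

\emph{The case $L=2$.} Choose $r$, $\rho>2B^r$ and $R'$ with $(r-1+\rho)/r<R'<R$. Take $N=\lceil n/r\rceil$ and $M=\lceil\rho N\rceil$, so that the bracket is at most $2/\rho$. Regard the columns as the edges of a multigraph, and subdivide each edge into $r$ edges using $r-1$ new vertices. The new incidence matrix has $M+(r-1)N$ rows. Its kernel vectors are the old ones with each entry repeated $r$ times. Deleting the surplus columns can only remove kernel vectors. This gives \eqref{eq:enum} with $\theta=(2B^r/\rho)^{1/r}$.

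\emph{Removing light kernel vectors.} By \eqref{eq:enum}, the sum $\sum_{1\le j\le2p'n}A_jB^j\theta^{-j/2}$ has mean at most $K\triangleq2/(1-\sqrt\theta)$. Fix a matrix with $A_jB^j\le K\theta^{j/2}$ throughout this range. Let $j_0=\lfloor\sqrt{\log n}\rfloor$. Kernel vectors of weight at most $j_0$ involve at most $Kj_0^2B^{-j_0}=o(n)$ columns. Replace each of these columns by a unit vector in a new row of its own. The new kernel is contained in the old one and has no nonzero vector of weight at most $j_0$. For large $n$, there are still at most $nR$ rows.

\emph{Decoding.} Decode to a sequence of least weight with the observed syndrome. An error requires a nonzero kernel vector such that $X^n$ equals $1$ on at least half of its support. The weight $j$ of this vector is then at most twice the weight of $X^n$. For a fixed vector of weight $j$, the event has probability at most $B^j$ by the Chernoff bound. So the error probability is at most
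\[
\Pr\Big[\sum_iX_i>p'n\Big]+K\sum_{j>j_0}\theta^{j/2},
\]
which tends to zero.\qed

\end{document}
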